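# Reproducibility of Arbitrary Credible Sets in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap criterion of Huggins and Miller asks that credible sets computed from independent data sets intersect with high probability. We study it for joint credible sets of arbitrary shape, where the two posteriors may be nearly singular and no fixed parameter value need be covered. The governing property is *coherence*: the existence of one random parameter that is a posterior draw for both data sets. Coherence makes any two $1-\alpha$ credible sets overlap with probability at least $1-2\alpha$. Without it, the overlap probability in a product model can be exponentially small in the dimension. Our main theorem is a sharp, dimension-free curvature condition for coherence, proved by synchronizing diffusions. It implies that in linear regression with a correctly specified Gaussian noise level, the power-$1/2$ posterior is coherent for every design, every true mean and every log-concave prior. The same construction handles the bagged posterior (BayesBag) in the Gaussian location model, with dimension proportional to the sample size. There we identify the critical bootstrap size, and we show that bagging cannot repair an underestimated variance when the dimension is of larger order.

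**Keywords:** Bagging; Coherence; Credible sets; Log-concavity; Model misspecification; Overlap probability.

## 1 Introduction

A misspecified Bayesian model can give incompatible answers on two data sets from the same source. Huggins and Miller (2024) turned this observation into a test that needs no true or pseudo-true parameter. Valid $1-\alpha$ confidence sets from independent data intersect with probability at least $(1-\alpha)^2$, so credible sets should do the same. They showed that the standard posterior can fail this *overlap criterion*. As a remedy they proposed the bagged posterior (Waddell, Kishino and Ota, 2002; Douady et al., 2003; Bühlmann, 2014),
$$
\Pi^*(\cdot\mid X_{1:N})=\mathbb E\{\Pi(\cdot\mid X^*_{1:M})\mid X_{1:N}\},
$$
where $X^*_{1:M}$ consists of $M$ draws with replacement from the data.

For a fixed data distribution, their positive results concern central intervals for one linear functional. High-dimensional analyses also report joint sets, such as bands and highest-density regions. We ask when a posterior is reproducible *whichever* credible sets the analysts choose to report.

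A simple example shows the difficulty. Let $X,X'\sim\mathcal N(0,I_D)$ be independent, with $D$ large, and let the posterior given $x$ be $\mathcal N(x,I_D)$. The two posteriors are nearly singular. The set
$$
A_X=\{\theta:\|\theta-X\|^2\le 1.1D,\ \|\theta\|^2\ge1.9D\}
$$
typically has posterior probability near one, yet it contains any fixed point with probability near zero. So neither closeness of the posteriors nor coverage can explain overlap. Nevertheless, all credible sets overlap with high probability, because the point $X+X'$ has law $\mathcal N(X,I_D)$ given $X$ and law $\mathcal N(X',I_D)$ given $X'$. It is a posterior draw for both analysts.

We show that the existence of such a common draw is exactly what the overlap criterion requires in high-dimensional product models (Theorem 2.3). We then construct common draws where the addition formula is unavailable. Our main result, Theorem 4.1, gives a condition involving three curvature constants and no dimension. It has two kinds of consequences, the second obtained by extending its proof.

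- In linear regression, a power posterior with any log-concave prior is reproducible for all credible sets, once the noise variance is overestimated by a factor of two (Theorem 3.1). No condition is placed on the design, the dimension or the true mean.
- In the Gaussian location model, BayesBag with the ordinary multinomial bootstrap is reproducible for all credible sets when $D$ is a small multiple of $N$. Arbitrary priors with polynomially bounded support are allowed when $D$ is a small multiple of $N/\log N$ (Theorem 3.2). For the flat prior, the threshold on $M/N$ and the order of $D$ are optimal (Theorem 3.3).

Section 2 relates overlap to coherence. Section 3 treats standard, power and bagged posteriors. Section 4 gives the general results on which Section 3 rests, and Section 5 discusses earlier work and open questions. All proofs are in Appendix A.

## 2 Motivation

Let $P$ be the true law of an entire data set $X$. Let $Q=(Q_x)$ be a Markov kernel from data sets to parameters, such as a standard or bagged posterior. Both spaces are Polish. Write
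$$
J(dx,d\theta)=P(dx)\,Q_x(d\theta).
$$
A *credible rule of level $1-\alpha$* is a jointly measurable family of sets with $Q_x(A_x)\ge1-\alpha$ for all $x$. Overlap events are projections of Borel sets, and hence universally measurable. Vector norms are Euclidean and matrix norms are operator norms.

### 2.1 Coherence implies overlap

**Definition 2.1.** The kernel $Q$, or the joint law $J$, is *$k$-coherent* if there are random variables $X^{(1)},\dots,X^{(k)},\vartheta$ such that the $X^{(j)}$ are independent and $(X^{(j)},\vartheta)\sim J$ for every $j$. *Coherent* means $2$-coherent.

It is *coherent up to $\varepsilon$* if there are pairs $(X,\vartheta)\sim J$ and $(X',\vartheta')\sim J$ with $X,X'$ independent and $\mathbb P(\vartheta\ne\vartheta')\le\varepsilon$.

The data sets are independent unconditionally, as replications are. The common draw $\vartheta$ may depend on all of them and on $P$. The analysts never need to compute it.

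**Proposition 2.2.** *If $Q$ is $k$-coherent, then any $k$ credible rules of level $1-\alpha$, applied to independent data sets, give sets with a common point with probability at least $1-k\alpha$. Moreover, for every square-integrable $g$,*
$$
(k-1)\operatorname{Var}\big[\mathbb E\{g(\vartheta)\mid X\}\big]\le \mathbb E\big[\operatorname{Var}\{g(\vartheta)\mid X\}\big],\qquad (X,\vartheta)\sim J. \tag{1}
$$
*If $Q$ is coherent up to $\varepsilon$, then any two such rules overlap with probability at least $1-2\alpha-\varepsilon$.*

The bound $1-2\alpha$ is smaller than $(1-\alpha)^2$ by $\alpha^2$. For 95% sets it is $0.9$ rather than $0.9025$.

### 2.2 In high dimensions, overlap requires coherence

The $n$-fold product of a problem has data law $P^{\otimes n}$ and posterior $Q_{x_1}\otimes\dots\otimes Q_{x_n}$.

**Theorem 2.3.** *For every $P$ and $Q$, exactly one of the following holds.*

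1. *$Q$ is coherent. Then for all $n$ and $\alpha$, any two credible rules of level $1-\alpha$ for the $n$-fold product overlap with probability at least $1-2\alpha$.*
2. *$Q$ is not coherent. Then there is $\gamma>0$ such that, for all $n$, the $n$-fold product has a credible rule of level $1-e^{-\gamma n}$ whose overlap probability is at most $e^{-\gamma n}$.*

Thus a qualitative requirement of overlap forces quantitative calibration. By (1), the average posterior variance of every functional must be at least the sampling variance of its posterior mean.

For example, suppose that $X\sim\mathcal N(\mu,s^2I_D)$ and $Q_x=\mathcal N(x,\tau I_D)$. Central intervals satisfy the overlap criterion whenever $\tau\ge s^2/2$ (Huggins and Miller, 2024, Section 3.1). For $s^2/2\le\tau<s^2$, however, (1) fails, so some joint credible sets overlap with probability exponentially small in $D$.

## 3 Reproducibility using coherence

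### 3.1 Linear regression model

Let $Z\in\mathbb R^{N\times D}$ be any fixed design. The power posterior for the model $Y\sim\mathcal N(Z\beta,\sigma^2I)$ is
$$
\Pi^{(\eta)}(d\beta\mid Y)\propto\exp\Big\{-\frac{\eta}{2\sigma^2}\|Y-Z\beta\|^2\Big\}\Pi_0(d\beta),
$$
and $\eta=1$ gives the standard posterior.

We assume that the true law of $Y$ is *strongly log-concave with scale $s$*. This means that it has a density $e^{-U}$ with $U(y)-\|y\|^2/(2s^2)$ convex, where $U$ may take the value $+\infty$. Examples include nondegenerate $\mathcal N(\mu,\Sigma)$ with $\|\Sigma\|\le s^2$, and its restriction to any convex set with nonempty interior. The mean need not lie in the column space of $Z$, and the errors may be heteroskedastic, dependent and non-Gaussian.

**Theorem 3.1.** *Let $k\ge2$, and let $N$, $D$ and $Z$ be arbitrary.*

1. *If $\Pi_0$ is a log-concave probability measure and $k\eta s^2\le\sigma^2$, then $\Pi^{(\eta)}$ is $k$-coherent.*
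2. *If $\Pi_0$ is Gaussian, then $(k-1)\eta s^2\le\sigma^2$ suffices.*
3. *Let $Y^*\mid Y\sim\mathcal N(Y,\tau I)$ with $\tau\ge(k-1)s^2$. For any model and any prior, the parametrically bagged posterior $\mathbb E\{\Pi(\cdot\mid Y^*)\mid Y\}$ is $k$-coherent.*

Part 1 covers Laplace priors, proper total-variation priors, and priors under convex shape constraints. When $s\le\sigma$, it shows that any two 95% credible sets of the power-$1/2$ posterior overlap with probability at least $0.9$. This holds at every true mean, including those at which the prior is so biased that the sets have no coverage.

The working likelihood need not be Gaussian. If $\|r\|^2/(2\sigma^2)$ is replaced by $\sum_n\psi(r_n)$, with $\psi\in C^2$ and $0<a_0\le\psi''\le a_1$, then part 1 holds under the condition
$$
\eta s^2\big(ka_1^2/a_0+a_1-a_0\big)\le1. \tag{2}
$$

By (1), the constants in parts 2 and 3 cannot be improved, and the constant in part 1 cannot be improved by more than the factor $k/(k-1)$. To see this, take Gaussian data and let the Gaussian prior become flat. For part 3, also let the model variance tend to zero.

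Log-concavity cannot be dropped from part 1. Take $N=D=Z=\sigma=1$, $Y\sim\mathcal N(0,1)$, and the uniform prior on $\{-a,a\}$. The posterior mean is $a\tanh(\eta aY)$, so (1) fails for large $a$, however small $\eta>0$ is. No fixed power therefore protects against all priors, whereas part 3 shows that bagging does.

### 3.2 Gaussian location model with growing dimension

Parametric bagging needs a bound on the noise scale. We now turn to BayesBag with the multinomial bootstrap, which does not. As in Huggins and Miller (2024, Section 3.1.2), the model is $\mathcal N(\theta,I_D)$ and the data are i.i.d. $\mathcal N(\mu,\Sigma_\circ)$, with $\Sigma_\circ$ positive definite. The quantities $D$, $M$, $\mu$, $\Sigma_\circ$ and the prior may all vary as $N\to\infty$.

**Theorem 3.2.** *Suppose that $M/N\to c\in(0,\infty)$. The bagged posterior is coherent up to $o(1)$ in each of the following cases.*

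1. *The prior is flat or Gaussian, $\|\Sigma_\circ\|\le s^2$, $c<1+s^{-2}$, and $D\le\gamma N$. Here $\gamma>0$ depends only on $c$ and $s$.*
2. *The prior is any probability measure whose support has diameter $\rho$, where $\rho^2\|\Sigma_\circ\|\le N^a$ for a fixed $a>0$. In addition, $c<1$ and $D\log N\le\gamma N$. Here $\gamma>0$ depends only on $c$ and $a$.*

*Consequently, the overlap probability is at least $1-2\alpha-o(1)$, uniformly over $\alpha$ and over all pairs of credible rules.*

Part 1 includes the default $M=N$ for every fixed degree of misspecification. By contrast, the standard flat-prior posterior falls under the second alternative of Theorem 2.3 whenever $\Sigma_\circ=s^2I$ with $s>1$. Part 2 allows discrete, sparse and multimodal priors. The proof uses no normal approximation to the bootstrap distribution.

Both restrictions in part 1 are necessary.

**Theorem 3.3.** *Let $\mu=0$ and $\Sigma_\circ=s^2I$, let the prior be flat, and fix $\alpha\in(0,1)$. The bagged posterior has a credible rule of level $1-\alpha$ whose overlap probability tends to zero in each of the following cases.*

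1. *$D\to\infty$ and $M/N\to c>1+s^{-2}$.*
2. *$D/N\to\infty$ and $s>1$, for any choice of $M\ge1$.*

The critical value of $M/N$ is therefore exactly $1+s^{-2}$. In particular, $M=N$ is the largest choice that works for every $s$, although intervals tolerate $M=2N$.

## 4 A curvature condition for coherence

The following theorem concerns a general joint law of data and parameter.

**Theorem 4.1.** *Let $J$ have density $e^{-H(x,\theta)}$ on $\mathbb R^n\times\mathbb R^D$, where $H\in C^2$ has bounded second derivatives. Suppose that, for constants $u,v>0$ and $w\ge0$,*
$$
\nabla_x^2H\succeq uI,\qquad \nabla_\theta^2H\succeq vI,\qquad \|\nabla_x\nabla_\theta H\|\le w
$$
*everywhere. If $k\ge2$ and*
$$
k\,w^2\le uv, \tag{3}
$$
*then $J$ is $k$-coherent.*

Condition (3) is sharp for every $k$. If $H=(ux^2+v\theta^2)/2-wx\theta+\text{const}$, then the squared correlation is $w^2/(uv)$, and (1) reduces to (3). The smoothness assumptions can be relaxed by approximation, since coherence passes to weak limits.

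The proof is dynamic. Start from $k$ independent pairs with law $J$. Let each pair evolve by a diffusion that preserves $J$, chosen so that the data influence the parameter *only through the correlation between their driving noises*. If these correlations are at most $k^{-1/2}$, then $k$ independent data noises are compatible with a single parameter noise. The data sets then stay independent, while the common noise draws the $k$ parameters together.

The next proposition makes this precise. It also allows the correlation bound to fail on a small set, which is needed for BayesBag.

**Proposition 4.2.** *Let $b_1:\mathbb R^n\to\mathbb R^n$ and $b_2:\mathbb R^D\to\mathbb R^D$ be Lipschitz, and suppose that for some $\varrho>0$,*
$$
\langle b_2(\theta)-b_2(\theta'),\theta-\theta'\rangle\le-\varrho\|\theta-\theta'\|^2 .
$$
*Let $R:\mathbb R^{n+D}\to\mathbb R^{n\times D}$ be continuous with $\sup\|R\|<1$, and define*
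$$
\mathcal Lf=\Delta_xf+b_1(x)\cdot\nabla_xf+\Delta_\theta f+b_2(\theta)\cdot\nabla_\theta f+2\sum_{i,l}R_{il}(x,\theta)\,\partial_{x_i}\partial_{\theta_l}f. \tag{4}
$$
*Let $J$ be a probability measure with finite second moments such that $\int\mathcal Lf\,dJ=0$ for all $f\in C_c^\infty$. Let $\chi:\mathbb R^{n+D}\to[0,1]$ be continuous and vanish wherever $\|R\|^2>1/k$.*

*Then there are pairs $(X^{(j)},\vartheta^{(j)})\sim J$, $j=1,\dots,k$, such that the $X^{(j)}$ are independent and*
$$
\mathbb E\|\vartheta^{(i)}-\vartheta^{(j)}\|^2\le\frac{2kD}{\varrho}\int(1-\chi)\,dJ\qquad\text{for all }i,j. \tag{5}
$$

For BayesBag, $R$ turns out to be proportional to the conditional mean of the bootstrap counts, given the data and one smoothed bootstrap mean. Bagging thus produces coherence when a single draw reveals little about which observations were resampled. This explains why the range of validity ends when $D$ is of order $N$.

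## 5 Discussion

### 5.1 Coherent opinions and marginal problems

Coherence of several opinions about one event was studied by Dawid, DeGroot and Mortera (1995) and Burdzy and Pitman (2020). Arieli et al. (2021) characterize feasible joint beliefs through no-trade conditions. He, Sandomirskiy and Tamuz (2022) study independent signals about a common state, which is the structure in Definition 2.1. The separation step in Theorem 2.3 belongs to this tradition and goes back to Strassen (1965). Our addition there is the equivalence with overlap of credible sets.

Coherence is also a problem of prescribing three pairwise marginals. Gladkov, Kolesnikov and Zimin (2022) give existence results for such problems when the marginal densities stay within a constant factor of product densities. That condition excludes the examples considered here. To our knowledge, Theorem 4.1 is the first dimension-free existence criterion based on curvature.

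Several tools in the proofs are borrowed. Condition (3) has the form of the Otto–Reznikoff (2007) criterion $w^2<uv$ for a logarithmic Sobolev inequality. The covariance representation we use is that of Helffer and Sjöstrand (1994). Averaging a diffusion coefficient over hidden variables is the idea of Gyöngy (1986).

### 5.2 Stability and calibration of bagging

Soloff, Barber and Willett (2024) and Barber and Samworth (2026) prove that ensembling stabilizes arbitrary algorithms against small changes to the data. Replicability (Impagliazzo et al., 2022) and total-variation indistinguishability (Kalavasis et al., 2023) do compare independent data sets, but they require the two output distributions to be close. Coherence is compatible with nearly singular outputs, as the introductory example shows.

Recent work on bagged variational and martingale posteriors (Fan et al., 2025; Wang, Fong and Frazier, 2026) establishes calibration through normal limits. Theorem 3.1 and part 2 of Theorem 3.2 apply to posteriors with no such limit.

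### 5.3 Open questions

We have not settled the range $\sigma^2/2<\eta s^2\le\sigma^2$ for non-Gaussian log-concave priors. It includes the standard posterior with a correctly specified noise level, which we conjecture to be coherent. Theorem 3.2 uses Gaussian data, and extending it to other data laws and to random-design regression remains open. Finally, coherence is a guarantee of reproducibility and does not exclude a bias shared by all replications.

## References

Arieli, I., Babichenko, Y., Sandomirskiy, F. and Tamuz, O. (2021). Feasible joint posterior beliefs. *J. Political Economy* **129**.

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**.

Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statist. Sci.* **29**.

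Burdzy, K. and Pitman, J. (2020). Bounds on the probability of radically different opinions. *Electron. Commun. Probab.* **25**.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*.

Dawid, A. P., DeGroot, M. H. and Mortera, J. (1995). Coherent combination of experts' opinions. *Test* **4**.

Douady, C. J., Delsuc, F., Boucher, Y., Doolittle, W. F. and Douzery, E. J. P. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Mol. Biol. Evol.* **20**.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.

Gladkov, N. A., Kolesnikov, A. V. and Zimin, A. P. (2022). The multistochastic Monge–Kantorovich problem. *J. Math. Anal. Appl.* **506**.

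Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* **71**.

He, K., Sandomirskiy, F. and Tamuz, O. (2022). Private private information. *ACM Conference on Economics and Computation*.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.* **74**.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* **18**. arXiv:2311.02019.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**.

Kalavasis, A., Karbasi, A., Moran, S. and Velegkas, G. (2023). Statistical indistinguishability of learning algorithms. *ICML*.

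Otto, F. and Reznikoff, M. G. (2007). A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* **243**.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**.

Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.

Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Informatics* **13**.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

## Appendix A: Proofs

The proofs of Theorem 4.1 and Proposition 4.2 come last and do not depend on the others. We use the following standard results.

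**(F1)** If a probability density $e^{-U}$ satisfies $\nabla^2U\succeq uI$, in the sense that $U-u\|\cdot\|^2/2$ is convex, then $\operatorname{Var}(g)\le u^{-1}\mathbb E\|\nabla g\|^2$. Linear images and convolutions of log-concave laws are log-concave (Brascamp and Lieb, 1976).

**(F2)** Multinomial vectors and uniform permutations of a fixed vector are negatively associated. In particular, $\mathbb E\prod_n\phi_n(K_n)\le\prod_n\mathbb E\phi_n(K_n)$ when the $\phi_n\ge0$ are all nondecreasing or all nonincreasing (Joag-Dev and Proschan, 1983).

**(F3)** Consider a diffusion operator $\mathcal L$ with Lipschitz drift and a bounded, continuous, positive semidefinite diffusion matrix. Its martingale problem has a solution for every initial law (Ethier and Kurtz, 1986, Theorem 5.3.10). If the matrix is positive definite, the solution is unique in law (Stroock and Varadhan, 1979, Theorems 7.2.1 and 10.2.2). In that case, a probability measure $J$ with $\int\mathcal Lf\,dJ=0$ for all $f\in C_c^\infty$ is invariant (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).

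**Lemma A.1.**

*(a) Passing the parameter through a Markov kernel that does not depend on the data preserves $k$-coherence and coherence up to $\varepsilon$.*

*(b) A weak limit of $k$-coherent joint laws is $k$-coherent.*

*(c) If $Q$ is coherent up to $\varepsilon$ and $\mathbb E\,d_{\rm TV}(Q_X,\tilde Q_X)\le\delta$, then $\tilde Q$ is coherent up to $\varepsilon+2\delta$.*

**Proof.** For (a), use the same draw from the kernel whenever its inputs agree. For (b), the laws of $(X^{(1)},\dots,X^{(k)},\vartheta)$ are tight because their marginals converge. Independence and the pair marginals pass to any subsequential limit. For (c), replace $\vartheta$ using a maximal coupling of $Q_X$ and $\tilde Q_X$, and do the same for $\vartheta'$. ∎

**Proof of Proposition 2.2.** Each draw misses its own credible set with probability at most $\alpha$. A union bound gives both overlap statements.

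For (1), assume that $\mathbb Eg(\vartheta)=0$ and put $G_j=\mathbb E\{g(\vartheta)\mid X^{(j)}\}$. The $G_j$ are orthogonal, and $\mathbb E\{g(\vartheta)G_j\}=\mathbb EG_j^2$. Hence
$$
0\le\mathbb E\Big\{g(\vartheta)-\sum_jG_j\Big\}^2=\mathbb Eg(\vartheta)^2-k\,\mathbb EG_1^2 .
$$
The law of total variance gives (1). ∎

**Proof of Theorem 2.3.** If $Q$ is coherent, then independent copies of $(X,X',\vartheta)$ show that every product is coherent, and Proposition 2.2 applies.

Suppose that $Q$ is not coherent. Let $\mathcal C$ be the set of measures
$$
\tfrac12\{\operatorname{Law}(X,\vartheta)+\operatorname{Law}(X',\vartheta)\},
$$
where $(X,X',\vartheta)$ ranges over all triples with $(X,X')\sim P\otimes P$. This set is convex. It is weakly closed, since along a convergent sequence the laws of $\vartheta$, and therefore of the triples, are tight. It does not contain $J$, for otherwise swapping $X$ and $X'$ with probability $1/2$ would show that $Q$ is coherent.

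By the Hahn–Banach theorem, there is a continuous $f$ with values in $[0,1]$ such that $\int f\,dJ>\sup_{\nu\in\mathcal C}\int f\,d\nu$. Put
$$
F(x)=\int f(x,\theta)\,Q_x(d\theta),\qquad h(x,x')=\sup_\theta\{f(x,\theta)+f(x',\theta)\}.
$$
Choosing near-maximizers from a countable dense set shows that $\sup_{\nu\in\mathcal C}\int f\,d\nu=\frac12\mathbb Eh(X,X')$. Hence $4\delta:=2\mathbb EF(X)-\mathbb Eh(X,X')>0$.

In the $n$-fold product, define
$$
A_{x_{1:n}}=\Big\{\theta_{1:n}:\sum_if(x_i,\theta_i)\ge\sum_iF(x_i)-n\delta\Big\}.
$$
By Hoeffding's inequality, this set has posterior probability at least $1-e^{-2n\delta^2}$ for every $x_{1:n}$. If the sets from two replications intersect, then
$$
\sum_i\{h(X_i,X_i')-F(X_i)-F(X_i')\}\ge-2n\delta .
$$
The summands are i.i.d., lie in $[-2,2]$, and have mean $-4\delta$. This event therefore has probability at most $e^{-n\delta^2/2}$. Take $\gamma=\delta^2/2$. ∎

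**Proof of Theorem 3.1.** We first smooth the data law. For $\epsilon\in(0,1)$, let $Y_\epsilon=\sqrt{1-\epsilon}\,Y+s\sqrt\epsilon\,G$, where $G$ is an independent standard normal vector. Its density $e^{-U_\epsilon}$ is smooth, and
$$
\nabla^2U_\epsilon=\frac{I}{\epsilon s^2}-\frac{1-\epsilon}{\epsilon^2s^4}\operatorname{Cov}(Y\mid Y_\epsilon).
$$
By (F1), $\operatorname{Cov}(Y\mid Y_\epsilon)\preceq\epsilon s^2I$. Thus $s^{-2}I\preceq\nabla^2U_\epsilon\preceq(\epsilon s^2)^{-1}I$.

*Part 1.* We prove the more general statement (2). The Gaussian likelihood is the case $a_0=a_1=\sigma^{-2}$. Write $\Psi(r)=\sum_n\psi(r_n)$.

The prior law $\pi$ of $\theta=Z\beta$ is log-concave on $\mathbb R^N$. A posterior draw of $\beta$ is obtained from a posterior draw of $\theta$ through the prior conditional law of $\beta$ given $Z\beta$. By Lemma A.1(a), it suffices to treat $\theta$.

The law $\pi*\mathcal N(0,\epsilon I)$ has a smooth density $e^{-W_\epsilon}$ with $0\preceq\nabla^2W_\epsilon\preceq\epsilon^{-1}I$. With this prior and with data $Y_\epsilon$, the joint law $J_\epsilon$ has density $e^{-H}$, where
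$$
H(y,\theta)=U_\epsilon(y)+\eta\Psi(y-\theta)+W_\epsilon(\theta)+\Lambda(y),\qquad
\Lambda(y)=\log\int e^{-\eta\Psi(y-\theta)-W_\epsilon(\theta)}\,d\theta .
$$
Taking moments under the posterior given $y$,
$$
\nabla^2\Lambda=-\eta\,\mathbb E\nabla^2\Psi+\eta^2\operatorname{Cov}(\nabla\Psi).
$$
This matrix is bounded by (F1), and it is at least $-\eta a_1I$. So Theorem 4.1 applies with
$$
u=s^{-2}-\eta(a_1-a_0),\qquad v=\eta a_0,\qquad w=\eta a_1,
$$
and (2) is exactly $kw^2\le uv$.

Finally, $e^{-\eta\Psi}$ is positive, bounded and uniformly continuous. Hence, whenever $y_\epsilon\to y$, the smoothed posterior at $y_\epsilon$ converges weakly to the original posterior at $y$. Since $Y_\epsilon\to Y$, it follows that $J_\epsilon\to J$ weakly. Lemma A.1(b) completes the proof.

*Part 3.* Apply Theorem 4.1 to $H=U_\epsilon(y)+\|y^*-y\|^2/(2\tau)+\text{const}$, with $u=s^{-2}+\tau^{-1}$ and $v=w=\tau^{-1}$. Condition (3) becomes $(k-1)s^2\le\tau$. Letting $\epsilon\to0$ shows that the kernel $y\mapsto\mathcal N(y,\tau I)$ is $k$-coherent. Now apply Lemma A.1(a) with the kernel $y^*\mapsto\Pi(\cdot\mid y^*)$.

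*Part 2.* Let $\tau=\sigma^2/\eta$, and let $\mathcal N(m,C)$ be the prior law of $Z\beta$. Its posterior is $\mathcal N(m+A(Y-m),\tau A)$, where $A=C(C+\tau I)^{-1}$. This is the conditional law, given $Y$, of $m+A(Y^*-m)$ plus independent $\mathcal N(0,\tau(A-A^2))$ noise. The result follows from the proof of part 3 and Lemma A.1(a). ∎

Theorem 3.2 rests on the following lemma about a slightly smoothed bootstrap sum.

**Lemma A.2.** *Let $X_1,\dots,X_N,G$ be i.i.d. $\mathcal N(0,I_D)$. Let $K\sim\operatorname{Multi}(M,1/N)$ be independent of them, with $M/N\to c\in(0,\infty)$. Let $(\lambda_N)$ be a bounded positive sequence with $\lambda_*:=\liminf\lambda_N>c-1$.*

*There is $\gamma_0>0$, depending only on $c$ and $\lambda_*$, with the following property. If $D\log(2+1/\lambda_N)\le\gamma_0N$ for all large $N$, then the conditional law of*
$$
\omega=\sum_nK_nX_n+\sqrt{\lambda_NM}\,G
$$
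*given $X=X_{1:N}$ is coherent up to $o(1)$.*

**Proof.** Put $\delta=\frac12\min(1,\lambda_*+1-c)$. Split the smoothing variance as $\lambda_NM=t_1+t_2$, where $t_2=\frac12M\min(\lambda_N,\delta)$. For large $N$,
$$
t_1\ge\lambda_NM/2,\qquad t_1\ge(c-1+\delta/2)M .
$$

*Step 1: conditioning on the sorted counts.* Let $\kappa$ be $K$ sorted in decreasing order. Given $\kappa$, the vector $K$ is a uniform permutation of $\kappa$.

The moments of $K_1\sim\operatorname{Bin}(M,1/N)$ are bounded, and $\mathbb EK_1^2\to c+c^2$. By (F2), the sums $\sum_nK_n^2$ and $\sum_nK_n^3$ have variance $O(N)$. Thus there are a constant $C_1=C_1(c)$ and a sequence $\delta_N\to0$ such that, with probability tending to one,
$$
\big|\|\kappa\|^2/N-c-c^2\big|\le\delta_N,\qquad\sum_n\kappa_n^3\le C_1N. \tag{6}
$$
We give both replications the same $\kappa$, drawn independently of the data. It then suffices to prove coherence up to $o(1)$ for each fixed $\kappa$ satisfying (6), uniformly in $\kappa$.

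Fix such a $\kappa$ and put $r^2=\|\kappa\|^2+t_1$. For large $N$,
$$
\frac{r^2}2-\frac{M^2}N\ \ge\ \frac N2\big\{c+c^2+c(c-1+\delta/2)-2c^2-o(1)\big\}\ \ge\ \frac{c\delta N}5. \tag{7}
$$

*Step 2: the generator.* Let
$$
\vartheta=r^{-1}\Big(\sum_nK_nX_n+\sqrt{t_1}\,G\Big),
$$
and let $J$ be the law of $(X,\vartheta)$. Given $K$, the vector $\vartheta$ is standard normal.

Fix $K$, and let $(X,G)$ evolve as a stationary Ornstein–Uhlenbeck process with generator $\Delta-z\cdot\nabla$. Then $(X,\vartheta)$ is a stationary diffusion. Its generator $\mathcal L_K$ has the form (4), with $b_1(x)=-x$, $b_2(\theta)=-\theta$ and $R=r^{-1}K\otimes I_D$. Hence $\mathbb E\{\mathcal L_Kf(X,\vartheta)\mid K\}=0$ for all $f\in C_c^\infty$.

Only the mixed term of $\mathcal L_K$ depends on $K$, and it does so linearly. Averaging over $K$ therefore gives $\int\mathcal Lf\,dJ=0$, where $\mathcal L$ has the same drifts and
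$$
R(x,\theta)=r^{-1}m(x,\theta)\otimes I_D,\qquad m(x,\theta)=\mathbb E(K\mid X=x,\vartheta=\theta).
$$
The function $m$ is continuous, and $\|R\|=\|m\|/r\le\|\kappa\|/r<1$. Since $\sum_nm_n=M$ and $\mathbb EK=(M/N)\mathbf 1$,
$$
\|m\|^2=M^2/N+\|m-\mathbb EK\|^2. \tag{8}
$$

*Step 3: the counts are hard to estimate.* Let $\nu$ be the conditional law of $K$ given $(X,\vartheta)$. Let $\mathrm{KL}$ be its Kullback–Leibler divergence from the law of $K$. For $L>0$, let $K^L$ have entries $\min(K_n,L)$.

Split $a\in\mathbb R^N$ into its positive and negative parts. The Cauchy–Schwarz inequality, (F2) and Hoeffding's lemma give
$$
\mathbb E\exp\{a\cdot(K^L-\mathbb EK^L)\}\le\exp(L^2\|a\|^2/4).
$$
By the variational formula for relative entropy, $a\cdot(\mathbb E_\nu K^L-\mathbb EK^L)\le\mathrm{KL}+L^2\|a\|^2/4$ for all $a$. Optimizing over $a$ gives $\|\mathbb E_\nu K^L-\mathbb EK^L\|\le L\sqrt{\mathrm{KL}}$. Also, $\|K-K^L\|^2\le C_1N/L$ by (6). Therefore
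$$
\|m-\mathbb EK\|\le L\sqrt{\mathrm{KL}}+2\sqrt{C_1N/L}. \tag{9}
$$

Write $q$ for conditional densities of $\vartheta$, and $\varphi$ for the standard normal density on $\mathbb R^D$. The density of $\nu$ relative to the law of $K$ is $q(\vartheta\mid X,K)/q(\vartheta\mid X)$, and $q(\vartheta\mid X,K)\le(2\pi t_1/r^2)^{-D/2}$. Hence
$$
\mathrm{KL}\le\frac D2\log\frac{r^2}{t_1}+\frac{\|\vartheta\|^2}2+\log\frac{\varphi(\vartheta)}{q(\vartheta\mid X)} .
$$
The last ratio has mean one, so its logarithm exceeds $z$ with probability at most $e^{-z}$. The chi-squared tail bound gives $\mathbb P(\|\vartheta\|^2>2D+3z)\le e^{-z}$. Moreover, $r^2/t_1\le1+2(2+c)/\lambda_N$ for large $N$. So for some $C_2=C_2(c)$, with probability at least $1-2e^{-z}$,
$$
\mathrm{KL}\le C_2D\log(2+1/\lambda_N)+3z. \tag{10}
$$

Choose $L$, and then $\zeta>0$, so that $2\sqrt{C_1/L}$ and $2L\sqrt\zeta$ are both at most $\frac12\sqrt{c\delta/8}$. Set $\gamma_0=\min(\zeta/C_2,\zeta/2)$ and $z=\zeta N$. Then (8)–(10) give
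$$
\mathbb P\big(\|m\|^2>M^2/N+c\delta N/8\big)\le2e^{-\zeta N}.
$$

*Step 4: coupling.* By (7), there is a continuous $[0,1]$-valued function $\chi$ of $\|m\|^2$ that equals one when $\|m\|^2\le M^2/N+c\delta N/8$ and zero when $\|m\|^2\ge r^2/2$. Apply Proposition 4.2 with $k=2$ and $\varrho=1$. It gives pairs $(X,\vartheta),(X',\vartheta')\sim J$, with $X$ and $X'$ independent, such that
$$
\mathbb E\|\vartheta-\vartheta'\|^2\le8De^{-\zeta N}.
$$
Given these variables, draw $(\omega,\omega')$ from a maximal coupling of $\mathcal N(r\vartheta,t_2I)$ and $\mathcal N(r\vartheta',t_2I)$. Then $(X,\omega)$ and $(X',\omega')$ have the required law given $\kappa$, and
$$
\mathbb P(\omega\ne\omega')\le\frac{r\,\mathbb E\|\vartheta-\vartheta'\|}{2\sqrt{t_2}}\le\Big(\frac{2Dr^2}{t_2}\,e^{-\zeta N}\Big)^{1/2}.
$$
Here $D=O(N)$ and $r^2/t_2=O(2+1/\lambda_N)=O(e^{\gamma_0N})$. Since $\gamma_0\le\zeta/2$, the bound tends to zero. ∎

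**Proof of Theorem 3.2.** Let $\bar X^*$ be the bootstrap mean. After an affine change of variables, Lemma A.2 applies to the conditional law of
$$
\bar\omega=\bar X^*+(\lambda_N/M)^{1/2}\,\Sigma_\circ^{1/2}G .
$$

*Part 1.* Take $\lambda_N=s^{-2}$. The flat-prior posterior $\mathcal N(\bar X^*,I/M)$ is obtained from $\bar\omega$ by adding independent $\mathcal N(0,(I-s^{-2}\Sigma_\circ)/M)$ noise. A Gaussian-prior posterior is obtained from the flat-prior one by a further data-independent kernel, as in part 2 of Theorem 3.1. Lemmas A.2 and A.1(a) give the result with $\gamma=\gamma_0/\log(2+s^2)$.

*Part 2.* Take $\lambda_N=N^{-a-3}$, so that $\lambda_*=0>c-1$. Lemma A.2 applies with $\gamma=\gamma_0/(a+4)$. The posterior given a bootstrap mean $y$ is
$$
T_y(d\theta)\propto\exp(My\cdot\theta-M\|\theta\|^2/2)\,\Pi_0(d\theta).
$$
The log density ratio of $T_y$ and $T_{y'}$ has oscillation at most $M\rho\|y-y'\|$, which therefore bounds their total variation distance. Thus
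$$
\mathbb E\,d_{\rm TV}(T_{\bar X^*},T_{\bar\omega})\le\big(\rho^2\|\Sigma_\circ\|\lambda_NDM\big)^{1/2}\le(DM/N^3)^{1/2}\to0 .
$$
By Lemma A.1(a), the kernel $\mathbb E(T_{\bar\omega}\mid X_{1:N})$ is coherent up to $o(1)$. By convexity of total variation and Lemma A.1(c), so is the bagged posterior $\mathbb E(T_{\bar X^*}\mid X_{1:N})$. ∎

**Proof of Theorem 3.3.** A draw from the bagged posterior is $\vartheta=M^{-1}\sum_nK_nX_n+M^{-1/2}G$. It suffices to find sets $B_x$ such that
$$
\mathbb P(\vartheta\in B_X)\to1,\qquad\mathbb P(B_X\cap B_{X'}\ne\varnothing)\to0 .
$$
Indeed, let $A_x=B_x$ when this set has bagged posterior probability at least $1-\alpha$, and let $A_x=\mathbb R^D$ otherwise. By Markov's inequality, $A_X=B_X$ with probability tending to one.

Put $v_K=s^2\|K\|^2/M^2+1/M$. Since $\sum_n(K_n/M-2/N)^2=\|K\|^2/M^2$, both $\vartheta$ and $\vartheta-2\bar X$ have law $\mathcal N(0,v_KI_D)$ given $K$.

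*Part 1.* In probability, $Nv_K\to v_\infty:=s^2+(1+s^2)/c$, and the assumption on $c$ says that $v_\infty<2s^2$. Choose $b$ with $v_\infty<b<2s^2$. Let $B_x$ be the ball with center $2\bar x$ and radius $\sqrt{bD/N}$. Since $D\to\infty$, we have $\mathbb P(\vartheta\in B_X)\to1$. The two centers are at distance $2\sqrt{2s^2D/N}\,(1+o_P(1))$, which exceeds the sum of the radii with probability tending to one.

*Part 2.* Choose $\delta\in(0,1)$ with $(1-\delta)^2(1+s^2)>2(1+\delta)$. Let $\mathsf P_x$ be the orthogonal projection onto the span of the observations, and let
$$
B_x=\big\{\theta:\|\theta-\mathsf P_x\theta\|^2\le(1+\delta)D/M,\ \ \|\theta\|^2\ge(1-\delta)(1+s^2)D/M\big\}.
$$
We have $\|\vartheta-\mathsf P_X\vartheta\|^2\le\|G\|^2/M$. Also $v_K\ge(1+s^2)/M$, because $\|K\|^2\ge M$. Hence $\mathbb P(\vartheta\in B_X)\to1$.

Since $N/D\to0$, all $2N$ singular values of the pooled data matrix are $s\sqrt D\,(1+o_P(1))$ (Davidson and Szarek, 2001). Consequently $\|\mathsf P_X+\mathsf P_{X'}\|\le1+\delta$ with probability tending to one. On this event, any $\theta\in B_X\cap B_{X'}$ satisfies
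$$
2\|\theta\|^2-2(1+\delta)D/M\le\|\mathsf P_X\theta\|^2+\|\mathsf P_{X'}\theta\|^2\le(1+\delta)\|\theta\|^2 .
$$
This gives $(1-\delta)\|\theta\|^2\le2(1+\delta)D/M$, which contradicts the lower bound on $\|\theta\|^2$. ∎

**Proof of Theorem 4.1.** By rescaling $x$ and $\theta$, we may assume that $u=v=1$ and $w^2\le1/k\le1/2$. Then $\nabla^2H\succeq(1-w)I$. So $J$ has Gaussian tails, which justifies the differentiations under the integral sign below. Expectations refer to $J$ unless stated otherwise.

*Step 1: the drifts.* Let $b_1$ and $b_2$ be the gradients of the log marginal densities:
$$
b_1(x)=-\mathbb E(\nabla_xH\mid x),\qquad b_2(\theta)=-\mathbb E(\nabla_\theta H\mid\theta).
$$
Then
$$
-\nabla b_2=\mathbb E(\nabla^2_\theta H\mid\theta)-\operatorname{Cov}(\nabla_\theta H\mid\theta).
$$
By (F1), applied to the law of $x$ given $\theta$, the covariance is at most $w^2I$. Thus $b_2$ is Lipschitz and satisfies the contraction condition with $\varrho=1/2$. Likewise, $b_1$ is Lipschitz.

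*Step 2: a bounded covariance representation.* Fix $\theta$, and let $\nu_\theta$ be the law of $x$ given $\theta$. Let $P_t$ be the $\nu_\theta$-symmetric semigroup of
$$
d\xi_t=-\nabla_xH(\xi_t,\theta)\,dt+\sqrt2\,dW_t,\qquad\xi_0=x .
$$
The Jacobian $\Phi_t=\partial\xi_t/\partial x$ solves $\dot\Phi_t=-\nabla_x^2H(\xi_t,\theta)\Phi_t$, so $\|\Phi_t\|\le e^{-t}$. Define the $n\times D$ matrix
$$
S(x,\theta)=\int_0^\infty\mathbb E_W\big\{\Phi_t^\top\,\nabla_x\nabla_\theta H(\xi_t,\theta)\big\}\,dt .
$$
Then $\|S\|\le w$. For each Brownian path, $\xi_t$ and $\Phi_t$ are continuous in $(x,\theta)$. By dominated convergence, $S$ is continuous.

The $l$th column of $S$ is $\int_0^\infty\nabla_xP_tF_l\,dt$, where $F_l=\partial_{\theta_l}H(\cdot,\theta)$. For $g\in C_c^\infty(\mathbb R^n)$, symmetry and integration by parts give
$$
\frac d{dt}\int g\,P_tF_l\,d\nu_\theta=-\int\nabla g\cdot\nabla P_tF_l\,d\nu_\theta .
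$$
The Lipschitz constant of $P_tF_l$ tends to zero, so $P_tF_l\to\int F_l\,d\nu_\theta$ locally uniformly. Integrating over $t$ yields
$$
\operatorname{Cov}(g,\partial_{\theta_l}H\mid\theta)=\mathbb E\Big(\sum_iS_{il}\,\partial_{x_i}g\ \Big|\ \theta\Big). \tag{11}
$$
Exchanging the roles of $x$ and $\theta$ gives a continuous $n\times D$ matrix $T(x,\theta)$ with $\|T\|\le w$ such that, for $g\in C_c^\infty(\mathbb R^D)$,
$$
\operatorname{Cov}(g,\partial_{x_i}H\mid x)=\mathbb E\Big(\sum_lT_{il}\,\partial_{\theta_l}g\ \Big|\ x\Big). \tag{12}
$$

*Step 3: invariance.* Let $f\in C_c^\infty(\mathbb R^{n+D})$. Integration by parts in $\theta$, followed by (11), gives
$$
\begin{aligned}
\mathbb E(\Delta_\theta f+b_2\cdot\nabla_\theta f)
&=\mathbb E\{\nabla_\theta f\cdot(\nabla_\theta H+b_2)\}\\
&=\mathbb E\sum_l\operatorname{Cov}(\partial_{\theta_l}f,\partial_{\theta_l}H\mid\theta)
=\mathbb E\sum_{i,l}S_{il}\,\partial_{x_i}\partial_{\theta_l}f .
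\end{aligned}
$$
Similarly, (12) gives
$$
\mathbb E(\Delta_xf+b_1\cdot\nabla_xf)=\mathbb E\sum_{i,l}T_{il}\,\partial_{x_i}\partial_{\theta_l}f .
$$
Hence $\int\mathcal Lf\,dJ=0$ for the operator (4) with $R=-(S+T)/2$. Since $\|R\|^2\le w^2\le1/k$ everywhere, Proposition 4.2 applies with $\chi\equiv1$. By (5), the $k$ parameters are almost surely equal. ∎

**Proof of Proposition 4.2.** At a point $z=(x^j,\theta^j)_{j\le k}$, write $R_j=R(x^j,\theta^j)$ and $\bar\chi=\prod_j\chi(x^j,\theta^j)$. Let $\xi_1,\dots,\xi_k\in\mathbb R^n$ and $\zeta,\zeta_1,\dots,\zeta_k\in\mathbb R^D$ be independent standard normal vectors.

Let $\Gamma^0(z)$ be the covariance matrix of
$$
\Big(\xi_j,\ \ R_j^\top\xi_j+(I-R_j^\top R_j)^{1/2}\zeta_j\Big)_{j\le k}.
$$
Where $\bar\chi>0$ we have $\sum_iR_i^\top R_i\preceq I$. There, let $\Gamma^1(z)$ be the covariance matrix of
$$
\Big(\xi_j,\ \ \sum_iR_i^\top\xi_i+\Big(I-\sum_iR_i^\top R_i\Big)^{1/2}\zeta\Big)_{j\le k}.
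$$
Every block of these matrices is $0$, $I$, some $R_i$, or its transpose. Hence
$$
\Gamma=\bar\chi\,\Gamma^1+(1-\bar\chi)\,\Gamma^0
$$
is bounded, continuous and positive semidefinite. It has three properties:

1. Its $(x^j,\theta^j)$ block is $\begin{pmatrix}I&R_j\\R_j^\top&I\end{pmatrix}$.
2. Its $(x^1,\dots,x^k)$ block is the identity.
3. For $i\ne j$, it assigns covariance $2(1-\bar\chi)I_D$ to $\theta^i-\theta^j$.

By (F3), there is a weak solution $(X_t^{(j)},\vartheta_t^{(j)})_{j\le k}$ of the stochastic differential equation with drift $(b_1(x^j),b_2(\theta^j))_{j\le k}$ and noise coefficient $(2\Gamma)^{1/2}$, started from $J^{\otimes k}$.

By property 1, each pair $(X_t^{(j)},\vartheta_t^{(j)})$ solves the martingale problem for $\mathcal L$. The diffusion matrix of $\mathcal L$ is positive definite because $\sup\|R\|<1$. By (F3), each pair has law $J$ at every time.

By property 2 and Lévy's characterization,
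$$
dX_t^{(j)}=b_1(X_t^{(j)})\,dt+\sqrt2\,dW_t^{(j)},
$$
where the $W^{(j)}$ are independent Brownian motions, independent of the initial state. Since $b_1$ is Lipschitz, $X_t^{(j)}$ is a function of $X_0^{(j)}$ and $W^{(j)}$. So $X_t^{(1)},\dots,X_t^{(k)}$ are independent at every time.

Finally, let $e(t)=\mathbb E\|\vartheta_t^{(i)}-\vartheta_t^{(j)}\|^2$, which is bounded because $J$ has finite second moments. Itô's formula, the contraction condition and property 3 give
$$
e'(t)\le-2\varrho\,e(t)+4D\,\mathbb E(1-\bar\chi)\le-2\varrho\,e(t)+4kD\int(1-\chi)\,dJ .
$$
Thus $\limsup_{t\to\infty}e(t)$ is at most the right side of (5).

The laws of the whole vector at times $t\ge0$ are tight, since their pair marginals all equal $J$. Take a weak limit along a sequence $t\to\infty$. The pair marginals and the independence of the data sets pass to the limit, and (5) follows by lower semicontinuity. ∎
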